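\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{The Worst-Case Convergence Rate of the Semi-Randomized\\
Block Kaczmarz Method with Simple Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-randomized block Kaczmarz method of Wu and Chang samples $s$ of the $m$ equations of a consistent linear system, and projects onto the $k$ sampled equations with the largest normalized residuals. Its existing convergence factors depend on the iterates, and can be arbitrarily close to one for a fixed matrix. We determine the worst-case rate of the unmodified method up to absolute constants. Suppose that $k<s$, that the rows are normalized, and that the nonzero squared singular values lie in $[\mu,L]$. Put
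\[
\rho=\max\Big\{\frac{k\mu}{m+sL},\ \frac{s\mu}{m(s-k)+s\mu}\Big\}.
\]
We prove that every iteration multiplies the expected squared error by at most $1-\rho/9$. Conversely, there is an absolute constant $C$ such that, whenever $C\max\{1,\mu\}\le L\le m$ and $C\rho<1$, some such system has expected relative squared error at least $\frac12(1-C\rho)^t$ after $t$ iterations, for all $t$. In this range, and for $s\mu\le m$, the worst-case speedup over the single-row rate $\mu/m$ therefore has exact order $k/\min\{k,\,s-k,\,1+sL/m\}$. The results extend to multiple right-hand sides.
\end{abstract}

\section{Introduction}
We are concerned with a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{m\times n},\quad m\ge2,
\end{equation}
and with its counterpart for $k_b$ right-hand sides,
\begin{equation}\label{multi}
AX=B,\qquad B\in\R^{m\times k_b}.
\end{equation}
We assume that $A$ has no zero row. The method studied below does not change when the equations are rescaled, so we take the rows $a_1^T,\dots,a_m^T$ to have unit length. Throughout, $\mu$ and $L$ are positive numbers such that all nonzero eigenvalues of $A^TA$ lie in $[\mu,L]$. In particular, $L\ge1$.

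A step of the Kaczmarz method enforces one equation through the projection
\[
x_{t+1}=x_t+(b_i-a_i^Tx_t)a_i .
\]
Strohmer and Vershynin \cite{SV} proved that a uniformly random choice of $i$ multiplies the expected squared error by at most $1-\mu/m$. De Loera, Haddock and Needell \cite{DHN} and Jiang, Wu and Jiang \cite{JWJ} choose the most violated equation in a random sample. Haddock and Ma \cite{HM} quantified the benefit of this choice in terms of the current residual.

Block methods enforce several equations at once. Needell and Tropp \cite{NT} analyzed blocks drawn from a paving. Uniformly sampled blocks of size $k$ are known to gain a factor of order $k$ when $k\mu\le m$; see \cite[(5)]{Tu}. More recent estimates for blocks drawn independently of the iterate appear in \cite{DNRY,GHL,XY}. Greedy blocks were studied in \cite{NZ,ZL1}. Wu and Chang \cite{WC} and Zhang and Li \cite{ZL2} combined the two ideas: sample $s$ rows, and keep the $k$ with the largest residuals. Following \cite{WC}, we call this the semi-randomized block Kaczmarz method with simple random sampling.

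The estimates in \cite{WC,ZL2} are the strongest that we know for this method. Both contain ratios of current residuals, and neither gives a convergence factor that stays away from one along the iteration. Both also divide by the squared norm of a block. This can be as large as $k$, and then it cancels the gain from using $k$ rows. They therefore do not decide when the method is faster than a single-row method, and the choice of $s$ and $k$ is left open in \cite{ZL2}.

In this work we determine the worst-case rate. For $1\le k<s\le m$, it is governed by
\begin{equation}\label{rho}
\rho=\max\Big\{\frac{k\mu}{m+sL},\ \frac{s\mu}{m(s-k)+s\mu}\Big\}.
\end{equation}
We prove the convergence factor $1-\rho/9$ for every consistent system. The first term in \eqref{rho} shows that sampling damps the effect of correlated rows by the ratio $s/m$, even though the block is chosen greedily. The second shows that this effect is also limited by the number of discarded rows. We then construct systems on which the convergence factor is at least $1-C\rho$ over arbitrarily many iterations. Thus no analysis, of one step or of many, can improve the order of \eqref{rho} in terms of these five parameters.

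Section 2 recalls the two relevant block methods and their known rates. Section 3 proves the new convergence estimates, for single and multiple right-hand sides. Section 4 proves that they are optimal, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the Moore--Penrose inverse, and $[m]=\{1,\dots,m\}$. For $J\subseteq[m]$, the submatrix $A_J$ and the subvector $y_J$ consist of the rows indexed by $J$, and $P_J=A_J^\dagger A_J$ is the orthogonal projector onto the row space of $A_J$. We put
\[
\eta=\frac sm,\qquad \theta=\frac{s-1}{m-1}\le\eta,\qquad d=s-k .
\]
We always take $x_0\in\operatorname{range}(A^T)$, and set $x_\star=A^\dagger b$ and $e_t=x_t-x_\star$. The symbols $\E_t$ and $\Pp_t$ denote conditioning on the samples $\Omega_0,\dots,\Omega_{t-1}$, which determine $x_t$. For $t\le0$ they denote no conditioning.

\section{Two block Kaczmarz-type methods and their known rates}
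Both methods in this section choose a block $J_t$ and set $x_{t+1}=x_t+A_{J_t}^\dagger(b_{J_t}-A_{J_t}x_t)$. Hence $e_t\in\operatorname{range}(A^T)$ for all $t$, and
\begin{equation}\label{pyth}
e_{t+1}=(I-P_{J_t})e_t,\qquad \|e_{t+1}\|^2=\|e_t\|^2-\|P_{J_t}e_t\|^2 .
\end{equation}

\subsection{The block Kaczmarz method with uniform sampling}
If $J_t$ is a uniformly random $s$-subset of $[m]$, then
\begin{equation}\label{unif}
\E_t\|e_{t+1}\|^2\le\Big(1-\frac{\eta\mu}{1-\theta+\theta\mu}\Big)\|e_t\|^2 .
\end{equation}
Tu et al.\ \cite[(5)]{Tu} state this rate for block Gauss--Seidel and attribute it to Qu et al. It will reappear as the case $d=0$ of Theorem \ref{thmB}.

We need two standard facts about simple random samples. The first is familiar from parallel coordinate descent \cite{RT}.

\begin{lem}\label{moment}
Let $J$ be a uniformly random $p$-subset of $S\subseteq[m]$. Put $\vartheta=(p-1)/(|S|-1)$, with $\vartheta=0$ if $p=1$. Then, for every $y\in\R^m$,
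\[
\E\|A_J^Ty_J\|^2=\frac p{|S|}\Big((1-\vartheta)\|y_S\|^2+\vartheta\|A_S^Ty_S\|^2\Big).
\]
\end{lem}
\begin{proof}
Expand $\|\sum_{i\in J}y_ia_i\|^2$. An index of $S$ lies in $J$ with probability $p/|S|$, and two distinct indices do so with probability $\vartheta p/|S|$.
\end{proof}

For the second fact, let $\Omega$ be a uniformly random $s$-subset of $[m]$, and let $Y=|\Omega\cap S|$ for a fixed set $S$. The binomial Chernoff bounds remain valid without replacement \cite[Theorem 4]{Ho}, so
\begin{equation}\label{chern}
\Pp(Y=0)\le \exp(-\E Y),\quad
\Pp(Y\le\tfrac12\E Y)\le \exp(-\tfrac18\E Y),\quad
\Pp(Y\ge2u)\le \exp(-\tfrac13u),
\end{equation}
the last for every $u\ge\E Y$. Also, the $k$th smallest element of $\Omega$ has mean $k(m+1)/(s+1)\le k/\eta$.

\subsection{The semi-randomized block Kaczmarz method with simple random sampling}
The following is Algorithm 4 of \cite{WC}. For $s=m$ it is Algorithm 3 of that paper, and for unit rows it is also the RB-SKM method of \cite{ZL2}. Those papers do not specify how ties are broken. We break them as a stable sort does.

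\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1} (Wu and Chang \cite{WC}).\\
\textbf{Input:} $A$, $b$, $x_0$, and integers $1\le k\le s\le m$.\\
For $t=0,1,2,\dots$
\begin{enumerate}
\item Draw a uniformly random $s$-subset $\Omega_t$ of $[m]$, independently of the past.
\item Let $J_t$ consist of the $k$ indices $i\in\Omega_t$ with the largest $|b_i-a_i^Tx_t|$. In a tie, prefer the smaller index.
\item Set $x_{t+1}=x_t+A_{J_t}^\dagger(b_{J_t}-A_{J_t}x_t)$.
\end{enumerate}}}
\medskip

For the analysis, order all $m$ rows by decreasing $|a_i^Te_t|$, with the same tie rule. We call this order the \emph{ranking} at time $t$. It does not depend on $\Omega_t$, and $J_t$ consists of the first $k$ sampled rows in it.

For unit rows, Theorems 3.1 and 3.2 of \cite{WC} state that
\begin{equation}\label{WC}
\|e_{t+1}\|^2\le\Big(1-\frac{k}{s+(\lambda_t-1)k}\,
\frac{\sigma_{\min}^2(A_{\Omega_t})}{\|A_{J_t}\|^2}\Big)\|e_t\|^2 ,
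\end{equation}
where $\lambda_t$ is the ratio of the largest to the smallest squared residual in $J_t$, and $\sigma_{\min}$ is the smallest nonzero singular value. The proof requires $e_t$ to lie in the row space of $A_{\Omega_t}$, and for $s<m$ the inequality can fail without this assumption. For example, if $A=I$ and $e_t=(1,\dots,1)^T$, then \eqref{WC} asserts the factor $1-k/s$, while the true factor is $1-k/m$.

Let $\Lambda$ be the largest value of $\|A_J\|^2$ over the blocks that the algorithm can select, so that $1\le\Lambda\le\min\{k,L\}$. Theorem 1 of \cite{ZL2} needs no assumption on the sample. In our notation it reads
\begin{equation}\label{ZL}
\E_t\|e_{t+1}\|^2\le\Big(1-\frac{k\mu}{\Lambda}\,
\frac{\E_t\min_{i\in J_t}(a_i^Te_t)^2}{\|Ae_t\|^2}\Big)\|e_t\|^2 .
\end{equation}
The factors in both \eqref{WC} and \eqref{ZL} tend to one as the residual concentrates on fewer than $k$ rows.

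\section{Convergence of the semi-randomized block Kaczmarz method}
In this section we prove one estimate for each term of \eqref{rho}, and then pass to multiple right-hand sides.

\subsection{Linear systems with a single right-hand side}
The block $J_t$ is not uniformly distributed. However, once the rank of the first discarded row is known, $J_t$ is uniform among the rows ranked above it. This device is the rank conditioning used for priority sampling and bottom-$k$ sketches \cite{CK,DLT}. It leads to a second-moment bound for greedy blocks.

\begin{lem}\label{eso}
Fix an order on $[m]$, and let $J$ consist of the first $k$ elements of a uniformly random $s$-subset $\Omega$. Then, for every $y\in\R^m$,
\[
\E\|A_J^Ty_J\|^2\le\big(1+\theta(L-1)\big)\,\E\|y_J\|^2 .
\]
\end{lem}
\begin{proof}
For $k=1$ we have $\|A_J^Ty_J\|=\|y_J\|$, so assume $k\ge2$. Relabel the rows so that the order is $1,2,\dots,m$. If $k<s$, let $N+1$ be the $(k+1)$st smallest element of $\Omega$. If $k=s$, let $N=m$.

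Given $N$, the set $J$ is a uniformly random $k$-subset of $[N]$. Indeed, for $k<s$, each such subset arises from exactly $\binom{m-N-1}{s-k-1}$ samples with that value of $N$. Put $\vartheta_N=(k-1)/(N-1)$ and $g(N)=\sum_{i\le N}y_i^2$. By Lemma \ref{moment} and $\|A_{[N]}\|^2\le L$,
\begin{equation}\label{cond}
\E\big[\|A_J^Ty_J\|^2\mid N\big]\le\frac kN\big(1+(L-1)\vartheta_N\big)g(N),
\qquad
\E\big[\|y_J\|^2\mid N\big]=\frac kN\,g(N).
\end{equation}
Rows $1$ and $2$ belong to $J$ whenever they are sampled. Therefore
\[
\E\Big[\frac kN\Big]=\Pp(1\in J)=\eta,\qquad
\E\Big[\frac kN\vartheta_N\Big]=\Pp(\{1,2\}\subseteq J)=\eta\theta .
\]
Thus $\widetilde\E f(N)=\eta^{-1}\E[(k/N)f(N)]$ is the expectation for a probability law, and $\widetilde\E\vartheta_N=\theta$. Since $\vartheta_N$ decreases and $g(N)$ does not decrease with $N$, Chebyshev's sum inequality gives $\widetilde\E[\vartheta_Ng(N)]\le\theta\,\widetilde\E g(N)$. Taking expectations in \eqref{cond}, we obtain
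\[
\E\|A_J^Ty_J\|^2\le\big(1+\theta(L-1)\big)\,\eta\,\widetilde\E g(N)
=\big(1+\theta(L-1)\big)\,\E\|y_J\|^2 .\qedhere
\]
\end{proof}

This gives our first convergence estimate.

\begin{thm}\label{thmA}
Let $\beta=\min\{\Lambda,\,1+\theta(L-1)\}$. The iterates of Algorithm 1 satisfy
\begin{equation}\label{decA}
\E_t\|P_{J_t}e_t\|^2\ge\frac{\E_t\|A_{J_t}e_t\|^2}{\beta}\ge\frac{k}{m\beta}\|Ae_t\|^2 ,
\end{equation}
and consequently
\[
\E_t\|e_{t+1}\|^2\le(1-\rho_1)\|e_t\|^2,\qquad
\rho_1=\frac{k\mu}{m\beta}\ge\frac{k\mu}{m+sL}.
\]
\end{thm}
\begin{proof}
Condition on the past, drop the index $t$, and put $r=Ae$. We may assume $e\neq0$. The vector $r$ and the ranking are fixed before $\Omega$ is drawn. Lemma \ref{eso} and the definition of $\Lambda$ therefore give $\E\|A_J^Tr_J\|^2\le\beta\,\E\|r_J\|^2$. Since $\|r_J\|^2=e^TA_J^Tr_J=(P_Je)^TA_J^Tr_J$, the Cauchy--Schwarz inequality yields
\[
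\big(\E\|r_J\|^2\big)^2\le\E\|P_Je\|^2\cdot\beta\,\E\|r_J\|^2 .
\]
This is the first inequality in \eqref{decA}. The second follows from $\|r_J\|^2\ge(k/s)\|r_\Omega\|^2$ and $\E\|r_\Omega\|^2=\eta\|r\|^2$. Finally, use $\|Ae\|^2\ge\mu\|e\|^2$, $\beta\le1+\eta L$ and \eqref{pyth}.
\end{proof}

\begin{rem}
Because $\|A_Je\|^2\ge k\min_{i\in J}(a_i^Te)^2$ and $\beta\le\Lambda$, the first inequality in \eqref{decA} implies \eqref{ZL}. Replacing $\Lambda$ by $\beta$ alone can gain a factor of order $k$: if each row of the identity matrix of order $n\ge k$ is repeated $k$ times and $s=n$, then $\Lambda=k$ but $\beta\le2$. For $s=m$ the block is determined by $x_t$, and the proof works with $\beta=\|A_{J_t}\|^2$. This gives \eqref{WC} with $\lambda_t$ replaced by $1$.
\end{rem}

The uniform rate \eqref{unif} does not involve $L$. Our second estimate shows how much of this survives when $d$ sampled rows are discarded.

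\begin{thm}\label{thmB}
The iterates of Algorithm 1 satisfy
\[
\E_t\|e_{t+1}\|^2\le(1-\rho_2)\|e_t\|^2,\qquad
\rho_2=\frac{\eta\mu}{\big(\sqrt{1-\theta+\theta\mu}+2\sqrt d\,\big)^2}.
\]
\end{thm}
\begin{proof}
Condition on the past and drop the index $t$. Write $e=A^Ty$ with $y=(A^T)^\dagger e$, so that $\|y\|^2\le\|e\|^2/\mu$. Put $v=A_\Omega^Ty_\Omega$. By Lemma \ref{moment},
\begin{equation}\label{vmom}
\E v=\eta e,\qquad
\E\|v\|^2\le\frac\eta\mu(1-\theta+\theta\mu)\|e\|^2,\qquad
\E\|y_\Omega\|^2\le\frac\eta\mu\|e\|^2 .
\end{equation}
Let $p=\|P_Je\|$. For $j\in J$ we have $a_j^T(I-P_J)e=0$ and $|a_j^Te|=|a_j^TP_Je|\le p$. By the selection rule, $|a_i^Te|\le p$ also holds for the $d$ indices $i\in\Omega\setminus J$. For these indices, $|a_i^T(I-P_J)e|\le2p$. Hence
\[
e^Tv=(P_Je)^Tv+\sum_{i\in\Omega\setminus J}y_i\,a_i^T(I-P_J)e
\le p\,\|v\|+2\sqrt d\;p\,\|y_\Omega\| .
\]
Take expectations, and apply the Cauchy--Schwarz inequality and \eqref{vmom}:
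\[
\eta\|e\|^2\le(\E p^2)^{1/2}\sqrt{\eta/\mu}\,
\big(\sqrt{1-\theta+\theta\mu}+2\sqrt d\,\big)\|e\| .
\]
Thus $\E p^2\ge\rho_2\|e\|^2$, and \eqref{pyth} finishes the proof.
\end{proof}

\begin{cor}\label{upper}
If $1\le k<s\le m$, then for every consistent system \eqref{sys} and all $t\ge0$,
\[
\E\|e_t\|^2\le\big(1-\max\{\rho_1,\rho_2\}\big)^t\|e_0\|^2\le(1-\rho/9)^t\|e_0\|^2 .
\]
\end{cor}
\begin{proof}
Since $d\ge1$, both $1-\theta+\theta\mu$ and $d$ are at most $d+\eta\mu$. Hence $9\rho_2\ge\eta\mu/(d+\eta\mu)$, which is the second term in \eqref{rho}. Now iterate Theorems \ref{thmA} and \ref{thmB}.
\end{proof}

\subsection{Linear systems with multiple right-hand sides}
For a consistent system \eqref{multi}, draw one sample $\Omega_t$ per iteration, and let each column perform steps 2 and 3 of Algorithm 1 on that sample. For $k=1$ this is Algorithm 5 of \cite{WC}. Theorem 3.3 of \cite{WC}, which treats that algorithm, needs the same extra assumption as \eqref{WC}. The following statement does not.

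\begin{cor}\label{cormulti}
Let $X_\star=A^\dagger B$, and let the columns of $X_0$ lie in $\operatorname{range}(A^T)$. Then
\[
\E\|X_t-X_\star\|_F^2\le\big(1-\max\{\rho_1,\rho_2\}\big)^t\|X_0-X_\star\|_F^2 .
\]
\end{cor}
\begin{proof}
Each column is a run of Algorithm 1. Apply Theorems \ref{thmA} and \ref{thmB} and sum over the columns.
\end{proof}

\section{Optimality of the convergence rate}
A slow single step would not show that the iteration is slow, because the selection rule reacts to the error. In this section we prove a lower bound that holds at all times.

\begin{thm}\label{lower}
There is an absolute constant $C$ with the following property. Suppose that
\[
1\le k<s\le m,\qquad \mu>0,\qquad C\max\{1,\mu\}\le L\le m,\qquad C\rho<1 .
\]
Then there is a consistent system with $m$ unit rows and $x_\star\ne0$, with all eigenvalues of $A^TA$ in $[\mu,L]$, on which Algorithm 1 started at $x_0=0$ satisfies
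\[
\E\|e_t\|^2\ge\tfrac12(1-C\rho)^t\|e_0\|^2\qquad\text{for all }t\ge0 .
\]
\end{thm}

The condition $L\le m$ loses nothing, since $\|A\|^2\le m$ always. If $C\rho\ge1$, Corollary \ref{upper} already gives a convergence factor bounded away from one by an absolute constant. The theorem also applies to Corollary \ref{cormulti}, by repeating the right-hand side.

\subsection{A criterion for slow convergence}
We look for a direction $z$ on which the projections have little effect, and towards which the error keeps returning. Gao's union bound \cite{Gao} controls the loss of norm under successive projections additively, which is useful for a limited number of steps. The next lemma adds a restoring condition and gives a geometric bound.

\begin{lem}\label{slow}
Let $z$ be a unit vector, $\Pi=I-zz^T$, and $0<\omega\le1/40$. Suppose that for all $t\ge0$,
\[
\text{\rm(a)}\quad\E_{t-1}\|P_{J_t}z\|^2\le\omega,\qquad\qquad
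\text{\rm(b)}\quad\E_t\|P_{J_t}e_t\|^2\ge64\,\omega\,\|\Pi e_t\|^2 .
\]
Then $\E\|e_t\|^2\ge(1-8\omega)^t\big(2(z^Te_0)^2-\|e_0\|^2\big)$ for all $t\ge0$.
\end{lem}
\begin{proof}
Put $p_t=\|P_{J_t}e_t\|$, $w_t=\|P_{J_t}z\|$ and
\[
\Phi_t=2(z^Te_t)^2-\|e_t\|^2=\|e_t\|^2-2\|\Pi e_t\|^2 .
\]
Since $z^Te_{t+1}=z^Te_t-(P_{J_t}z)^T(P_{J_t}e_t)$, we have $(z^Te_{t+1})^2\ge(z^Te_t)^2-2\|e_t\|w_tp_t$. With \eqref{pyth}, this gives
\begin{equation}\label{Phi}
\Phi_{t+1}\ge\Phi_t-4\|e_t\|w_tp_t+p_t^2\ge\Phi_t-8\|e_t\|^2w_t^2+\tfrac12p_t^2 .
\end{equation}
Let $\phi_t=\E\Phi_t$, $\chi_t=\E\|\Pi e_t\|^2$, $\Delta_t=\E p_t^2$ and $\Delta_{-1}=0$. Set $e_{-1}=e_0$. By $\|e_t\|\le\|e_{t-1}\|$ and (a),
\[
\E\big[\|e_t\|^2w_t^2\big]\le\omega\,\E\|e_{t-1}\|^2=\omega(\phi_t+2\chi_t+\Delta_{t-1}).
\]
By (b), $16\omega\chi_t\le\Delta_t/4$. Taking expectations in \eqref{Phi}, we get
\[
\phi_{t+1}-\tfrac14\Delta_t\ge(1-8\omega)\phi_t-8\omega\Delta_{t-1}
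\ge(1-8\omega)\big(\phi_t-\tfrac14\Delta_{t-1}\big),
\]
where the last step uses $\omega\le1/40$. By induction, $\E\|e_t\|^2\ge\phi_t\ge(1-8\omega)^t\phi_0$.
\end{proof}

\subsection{Construction of the linear system}
The matrix has three kinds of rows. \emph{Heavy} rows are repeated vertices of a slightly tilted simplex, and their copies waste places in the block. Simplex-type Gram matrices without repetitions are known test cases for coordinate methods \cite[\S3.3]{Tu}. \emph{Light} rows limit the progress in the rare event that the block contains every vertex. \emph{Filler} rows bring the number of rows to $m$.

We use two absolute constants, $C_1\ge4$ and $C\ge160C_1^2+1$, which are fixed at the end of the proof. Define
\[
D=\max\Big\{1,\Big\lfloor\frac{\min\{L,d/\eta\}}{80}\Big\rfloor\Big\},\quad
D'=\min\Big\{D,\Big\lfloor\frac1{80\eta}\Big\rfloor\Big\},\quad
\nu=\eta D,\quad K=1+\frac k{1+\nu}.
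\]
The hypothesis $C\rho<1$ gives $d/\eta>(C-1)\mu$. Together with $C\max\{1,\mu\}\le L\le m$, this yields
\begin{equation}\label{Dfacts}
C_1^2\mu\le\frac{\min\{L,d/\eta\}}{160}\le D\le\frac L{80}\le\frac m{80},\qquad \nu\le d .
\end{equation}
If $D>d$, then $D\ge2$, and so $D\le d/(80\eta)$. Also, $\lfloor u\rfloor\ge u/2$ for $u\ge1$. Hence
\begin{equation}\label{dich}
D>d\ \Longrightarrow\ \nu\le d/80\ \text{ and }\ D'\ge1;\qquad\quad
D'\ge1\ \Longrightarrow\ D/D'\le160(1+\nu).
\end{equation}
Next, $\eta\mu\le d$ gives $\eta\mu/d\le2\rho$. Both $\mu/m$ and $k\mu/(md)$ are at most $\eta\mu/d$, and $1+\nu\ge\min\{1+\eta L,d\}/160$. Therefore
\begin{equation}\label{Krho}
K\mu/m\le2\rho+160\cdot2\rho=322\rho .
\end{equation}

We use light rows if and only if $D'\ge C_1\mu$. Put $\Gamma=1$ if they are used and $\Gamma=C_1$ if not. Let
\[
q=\begin{cases}\lfloor m/(2D)\rfloor,&k\le s/10,\\ 2,&k>s/10,\end{cases}
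\qquad\quad \varepsilon=\Big(\frac{4\mu}{qD}\Big)^{1/2}.
\]
Note that $q\ge2$ and $\varepsilon^2\le1/q$. Let $V$ be a space with orthonormal basis $u_1,\dots,u_q$, enlarged by orthonormal vectors $f_1,\dots,f_{2s}$ if light rows are used. Put $z=q^{-1/2}\sum_ju_j$. If light rows are used, put
\[
f=\Big(\frac{D'}{4sD}\Big)^{1/2}\sum_{i=1}^{2s}f_i,\qquad\text{so that}\quad\|f\|^2=\frac{D'}{2D}\le\frac12 .
\]
Otherwise put $f=0$. Define
\[
g_1=u_1-q^{-1/2}z+\varepsilon z+f,\qquad
g_j=u_j-q^{-1/2}z+\varepsilon z\quad(2\le j\le q).
\]
Then $g_j^Tz=\varepsilon$ and $\frac12\le\|g_j\|^2\le2$ for all $j$.

A \emph{class} is a set of identical rows with consecutive indices. The matrix $A$ consists of the following classes, in this order.
\begin{enumerate}
\item Filler classes, with sizes in $[D,2D)$. Each repeats its own new coordinate vector, orthogonal to $V$.
\item If light rows are used, $2s$ light classes. The $i$th consists of $D'$ copies of $f_i$.
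\item Finally, $q$ heavy classes. The $j$th consists of $D$ copies of $g_j/\|g_j\|$.
\end{enumerate}
There are at most $m/2$ heavy rows and at most $m/40$ light rows. At least $D$ rows remain, so the filler classes can be chosen to make exactly $m$ rows. The space $\R^n$ is spanned by $V$ and the filler rows.

\begin{lem}\label{spec}
All eigenvalues of $A^TA$ lie in $[\mu,4D]\subseteq[\mu,L]$. Moreover, $\|Ae\|^2\ge\frac14C_1\Gamma\mu\|\Pi e\|^2$ for $e\in V$, where $\Pi=I-zz^T$.
\end{lem}
\begin{proof}
The filler classes give eigenvalues in $[D,2D)$ on $V^\perp$. Write $e\in V$ as $\alpha z+\xi+\zeta$, where $\xi=\sum_j\xi_ju_j$ is orthogonal to $z$ and $\zeta\in\operatorname{span}\{f_i\}$. Without light rows, $\zeta=0$. The quantity $\|Ae\|^2$ is within a factor $2$ of
\[
D\sum_{j}(g_j^Te)^2+D'\|\zeta\|^2
=D(\xi_1+\varepsilon\alpha+f^T\zeta)^2+D\sum_{j\ge2}(\xi_j+\varepsilon\alpha)^2+D'\|\zeta\|^2 .
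\]
Apply $\frac12u^2-v^2\le(u+v)^2\le2u^2+2v^2$ with $v=f^T\zeta$. We have $D(f^T\zeta)^2\le\frac12D'\|\zeta\|^2$ and $D\sum_j(\xi_j+\varepsilon\alpha)^2=D\|\xi\|^2+4\mu\alpha^2$. It follows that
\[
\tfrac14Q\le\|Ae\|^2\le4Q,\qquad Q=4\mu\alpha^2+D\|\xi\|^2+D'\|\zeta\|^2 .
\]
With light rows, $D\ge D'\ge C_1\mu$. Without them, $\zeta=0$ and $D\ge C_1^2\mu$. Both claims follow.
\end{proof}

Let $a=g_q/\|g_q\|$ and $e_0=z-(a^Tz)a$. We take $b=-Ae_0$, so that $x_0=0$ has error $e_0$. Put $\kappa=(a^Tz)^2$. Then $\kappa\le2\varepsilon^2\le4\mu/D\le1/4$ and $z^Te_0=\|e_0\|^2=1-\kappa$. Thus
\begin{equation}\label{init}
2(z^Te_0)^2-\|e_0\|^2=(1-2\kappa)\|e_0\|^2\ge\tfrac12\|e_0\|^2 .
\end{equation}
Every row lies in $V$ or in $V^\perp$, so every $P_J$ maps $V$ into itself. Hence $e_t\in V$ for all $t$, and the filler rows always have zero residual.

\subsection{Proof of the lower bound}
By the tie rule, each class occupies consecutive places in the ranking. Let $H_t$ be the number of heavy classes that $J_t$ meets. Call $e_t$ \emph{settled} if some heavy class has zero residual at time $t$. We record two observations.

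\begin{itemize}
\item[(S1)] If $e_t$ is settled, the ranking ends with a heavy class, because heavy rows have the largest indices. The block meets that class only if $\Omega_t$ contains more than $d$ of its rows.
\item[(S2)] The vector $e_0$ is settled, and $e_{t+1}$ is settled whenever $H_t\ge1$. Without light rows, $H_t=0$ implies $e_{t+1}=e_t$, so in that case every $e_t$ is settled.
\end{itemize}

\begin{lem}\label{path}
At every iteration,
\begin{align}
\|P_{J_t}z\|^2&\le2\varepsilon^2H_t\qquad\text{if }H_t\le q/2,\label{good}\\
\|P_{J_t}z\|^2&\le800\,\Gamma q^2\varepsilon^2(1+\nu)\qquad\text{in all cases}.\label{always}
\end{align}
\end{lem}
\begin{proof}
Drop the index $t$. If $A_Jv=A_Jz$, then $P_Jz=P_Jv$, and so $\|P_Jz\|\le\|v\|$.

Suppose $H<q$. Take $v=\sum_jv_ju_j$, where $v_j=\varepsilon$ if $J$ meets heavy class $j$, and $v_j=-\varepsilon H/(q-H)$ otherwise. Then $v\perp z$, so $g_j^Tv=v_j$. Both $v$ and $z$ are orthogonal to the light and filler rows. Hence $A_Jv=A_Jz$, and
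\[
\|P_Jz\|^2\le\|v\|^2=\frac{\varepsilon^2Hq}{q-H}\le q^2\varepsilon^2 .
\]
This proves \eqref{good}, and also \eqref{always} for $H<q$.

Suppose $H=q$ and light rows are used. Since $k<s$, there is a set $U$ of $s$ light classes that $J$ misses. Let $f_U$ be the orthogonal projection of $f$ onto $\operatorname{span}\{f_i:i\in U\}$. Then $f^Tf_U=\|f_U\|^2=D'/(4D)$. Take
\[
v=\varepsilon\sum_ju_j-q\varepsilon u_1+q\varepsilon\frac{f_U}{\|f_U\|^2}.
\]
We have $g_j^Tv=\varepsilon$ for all $j$, and $v$ is orthogonal to the light and filler rows in $J$. Thus $A_Jv=A_Jz$. By \eqref{dich},
\[
\|v\|^2=q(q-1)\varepsilon^2+4q^2\varepsilon^2D/D'\le5q^2\varepsilon^2D/D'\le800q^2\varepsilon^2(1+\nu).
\]

Finally, suppose $H=q$ and light rows are not used. By (S1) and (S2), $D>d$. Then \eqref{dich} gives $1\le D'<C_1\mu$, and
\[
\|P_Jz\|^2\le1<\frac{C_1\mu}{D'}=\frac{C_1q\varepsilon^2D}{4D'}\le40\,C_1q\varepsilon^2(1+\nu).\qedhere
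\]
\end{proof}

\begin{lem}\label{avg}
There is an absolute constant $c_0$, independent of $C_1$ and $C$, such that
\[
\E_{t-1}\|P_{J_t}z\|^2\le c_0\Gamma K\mu/m\qquad\text{for all }t\ge0 .
\]
\end{lem}
\begin{proof}
\emph{Case 1: $k\le s/10$.} By \eqref{Dfacts}, $qD\ge m/2-D\ge m/3$, so $\varepsilon^2\le12\mu/m$.

List the heavy rows in the order of the ranking at time $t$, followed by the other rows. Let $T$ be the position in this list of the $k$th sampled row, so that $\E_tT\le k/\eta$. A heavy row of $J_t$ is preceded by at most $k-1$ sampled rows in the ranking, and hence in the list. Its position is therefore at most $T$. This gives $H_t\le\lceil T/D\rceil$, and
\begin{equation}\label{EH}
\E_tH_t\le\min\{k,\,1+k/\nu\}\le2K .
\end{equation}

The first $\lfloor q/2\rfloor$ heavy classes in the ranking contain at least $m/4-D\ge m/5$ rows. If $H_t>q/2$, fewer than $k\le s/10$ of these rows were sampled. By \eqref{chern}, this has probability at most $\exp(-s/40)$. On this event $q<2k\le s$. Also $1+\nu\le1+d\le s$. Lemma \ref{path} now gives
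\[
\E_t\|P_{J_t}z\|^2\le\frac{12\mu}m\Big(4K+800\,\Gamma s^3\exp(-s/40)\Big).
\]
The function $s^3\exp(-s/40)$ is bounded, and $K,\Gamma\ge1$. This proves the claim in Case 1.

\emph{Case 2: $k>s/10$.} Here $q=2$ and $\varepsilon^2=2\mu/D$. A given heavy class is sampled with probability at most $\nu$, so
\begin{equation}\label{hit}
\Pp_t(H_t=1)\le\min\{1,2\nu\},\qquad\Pp_t(H_t=2)\le\nu .
\end{equation}
We need a better bound on the second probability for large $\nu$.

Suppose $e_t$ is settled. By (S1), the event $H_t=2$ requires more than $d$ sampled rows in a class determined by $e_t$. This is impossible if $D\le d$. Otherwise $\nu\le d/80$ by \eqref{dich}, and \eqref{chern} with $u=d/2$ bounds its probability by $\exp(-d/6)$.

We next bound the probability, given $e_{t-1}$, that $e_t$ is not settled. By (S2), this can happen only if $t\ge1$, light rows are used, and $H_{t-1}=0$. The vector $g_2$ is orthogonal to all light and filler rows, so a step with $H_{t-1}=0$ leaves the residual of heavy class $2$ unchanged. We may therefore assume that this residual is nonzero at time $t-1$. Then class $2$ is ranked above all filler rows. If $\Omega_{t-1}$ contains a row of class $2$ and at most $k$ non-filler rows, that row belongs to $J_{t-1}$, and $e_t$ is settled. There are $2D+2sD'\le m/20$ non-filler rows, and $k>s/10$. By \eqref{chern} with $u=s/20$,
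\[
\Pp_{t-1}(e_t\text{ is not settled})\le\exp(-\nu)+\exp(-s/60).
\]

Since $\nu\le d\le s$, the last two estimates give
\[
\Pp_{t-1}(H_t=2)\le3\exp(-\nu/60)\le\frac{180}{1+\nu}.
\]
Using \eqref{hit} when $\nu\le1$, we obtain $(1+\nu)\Pp_{t-1}(H_t=2)\le180\min\{1,\nu\}$. By Lemma \ref{path},
\[
\E_{t-1}\|P_{J_t}z\|^2\le(4+3200\cdot180\,\Gamma)\,\varepsilon^2\min\{1,\nu\}.
\]
It remains to note that
\[
\varepsilon^2\min\{1,\nu\}\le\frac{2\mu}D\cdot\frac{2\nu}{1+\nu}
=\frac{4\mu}m\cdot\frac s{1+\nu}\le\frac{40K\mu}m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix
\[
C_1=\max\{4,\,1280c_0\},\qquad C=\max\{160C_1^2+1,\ 40\cdot322\,c_0C_1\},
\]
and put $\omega=c_0\Gamma K\mu/m$. By \eqref{Krho}, $\omega\le C\rho/40<1/40$. Lemma \ref{avg} is condition (a) of Lemma \ref{slow}.

To check (b), apply Theorem \ref{thmA} to the constructed matrix, with $4D$ in place of $L$. Then $\beta\le\min\{k,1+4\nu\}$, so $k/\beta\ge K/5$. By \eqref{decA} and Lemma \ref{spec},
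\[
\E_t\|P_{J_t}e_t\|^2\ge\frac K{5m}\|Ae_t\|^2
\ge\frac{C_1\Gamma K\mu}{20m}\|\Pi e_t\|^2\ge64\,\omega\|\Pi e_t\|^2 .
\]
Lemma \ref{slow} and \eqref{init} now give
\[
\E\|e_t\|^2\ge\tfrac12(1-8\omega)^t\|e_0\|^2\ge\tfrac12(1-C\rho)^t\|e_0\|^2 .
\]
The assertion about the eigenvalues is Lemma \ref{spec}.
\end{proof}

\begin{rem}
The constant $C$ is large, and we have not optimized it. For a single step, however, the leading constant in $k\mu/(m+sL)$ is exact. Repeat each row of the identity matrix of order $n$ consecutively $L$ times, so that $\mu=L$ and $m=nL$. Take $e_0=(1,\dots,1)^T$. One step removes the fraction $H/n$ of the squared error, where $H$ is the number of classes met. The argument for \eqref{EH} gives $\E H/n\le(\mu/m)(1+k/(\eta L))$. The ratio of this bound to $k\mu/(m+sL)$ tends to one as $\eta L\to\infty$ and $k/(\eta L)\to\infty$.
\end{rem}

\section{Conclusions}
Corollary \ref{upper} and Theorem \ref{lower} show that the worst-case mean-square convergence factor of the semi-randomized block Kaczmarz method is $1-\Theta(\rho)$, for all $1\le k<s\le m$ and $C\max\{1,\mu\}\le L\le m$. When $s\mu\le m$, the number $\rho$ is within a factor $2$ of
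\[
\frac\mu m\cdot\frac{k}{\min\{k,\ s-k,\ 1+\eta L\}} .
\]
In this range, a speedup of order $k$ over the single-row rate is guaranteed exactly when the minimum in the denominator stays bounded. A sampling ratio $\eta\le1/L$ suffices. In contrast, if $s\ge2k$ and $\eta L\ge k$, the worst-case rate has the same order as for a single row, and is smaller by a factor of order $k$ than the rate of uniform blocks of the same size.

The lower bound uses the tie rule of Algorithm 1, while the upper bounds hold for any tie-breaking order fixed before sampling. The lower bound is also a worst-case statement. On a particular system the greedy choice can do much better, and the first inequality in \eqref{decA} retains the gain from selecting large residuals. The exact constant in the long-run rate remains open.

\end{document}
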